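# Canonical Representations at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Canonical Representation Hypothesis (CRH) of Ziyin, Chuang, Galanti and Poggio consists of six alignment relations between the weights, activations and gradients of a layer. Their main theorem derives it from constant norms, stationary second moments and a local minimum. These hypotheses force the weight matrix to have rank at most one. We prove versions of the theorem that apply at every rank, for any surrounding architecture and any loss. Stationarity alone splits a layer into orthogonal blocks in which activations and gradients are exactly white, which gives two of the six relations. One constant norm then gives a sharp bound on the other four, and makes all six exact when the mean update is parallel to the weights. At a local minimum, with no other hypothesis, each half of the CRH is equivalent to one scalar equation, and the same scalar bounds the alignments from below. For time averages of SGD, alignment follows once the gradient noise scale is large compared with the weight-decay time, and this threshold is optimal. Finally, we prove a dimension-free stability theorem for the passage from three relations to six.

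## 1 Introduction

A layer of a neural network receives activations from below and gradients from above, and its weights are built from both. Ziyin, Chuang, Galanti and Poggio [1] proposed that, after training, the second moments of these three objects are proportional. They called this the Canonical Representation Hypothesis (CRH) and found approximate agreement with it in several architectures.

The theoretical support for the CRH is Theorem 1 of [1]. It assumes that activations and gradients have constant norms, that the second moments are stationary under one SGD step, and that the weights are at a local minimum. Its authors note that the last two conditions leave the update with no variance. In fact they leave only weight matrices of rank at most one (Proposition 1). The theorem therefore does not reach a layer that carries two features.

This paper removes that restriction. Alignment is measured on a scale from 0 to 1, and $\tau\approx1/(2\eta\gamma)$ is the weight-decay time for learning rate $\eta$ and weight decay $\gamma$. Our contributions are:

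1. **Alignment from stationarity** (Theorem 1). Without constant norms or a local minimum, the layer splits into blocks in which two relations hold exactly. With one constant norm, all six alignments in a block of rank $r$ are at least $\sqrt{r/(r+\tau)}$. They equal 1 under a weakening of the local-minimum condition that can be met at every rank.
2. **A necessary and sufficient condition at local minima** (Theorem 2). It needs neither constant norms nor stationary moments, and it comes with a sharp quantitative bound.
3. **Alignment along SGD** (Theorem 3). For time averages, no stationarity or local minimum has to be assumed.
4. **A stable Master Theorem** (Theorem 4). Three approximate relations imply all six in a subspace, with a linear error and an absolute constant.

Theorems 1 and 2 each contain the CRH conclusion of [1, Theorem 1] as their rank-one case. Section 7 gives examples showing sharpness, and Section 8 discusses other layer types and neural collapse. Proofs are in Appendix A.

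## 2 Related Works

The closest work is [1], from which we take the setting and the idea of balancing noise against weight decay. At a critical point, the weight Gram matrix is proportional to the *cross* moment of gradients and activations. This identity appears in [1] and is developed as the Features at Convergence Theorem in [2]. Koplow et al. [3] use the same stationarity condition to obtain a positive Hebbian alignment, with a loss linear in the distance from stationarity. Theorem 2 starts from this identity and controls the two *auto*-moments that the CRH concerns.

Later work derives balance laws between layers from parameter symmetries [4], studies commutators of weight and gradient matrices [5], and expands steady-state layer gains at small learning rate [6]. We know of no earlier derivation of the six relations for a general layer of rank above one.

Several of our tools come from elsewhere. The low-rank effect of convergent SGD with weight decay is due to Galanti et al. [7]. Stationary moment equations for SGD appear in [8], and the equilibrium of weight norms under weight decay is studied in [9]. The gradient noise scale is from [10], and the weight-decay time is emphasized in [11]. Our Lemma 2 is a form of the fixed-point theorem for quantum channels with a faithful invariant state [12, 13], for which we give a direct proof. Our alignment measure is the quantum fidelity [14, 15], which is also used to compare neural representations [16].

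## 3 Canonical Representation Hypothesis

Fix a layer $h_b=Wh_a$ with $W\ne0$, and suppose that $W$ enters the per-sample loss $\ell$ only through $h_b$. The rest of the network is arbitrary. Put $g_b=-\nabla_{h_b}\ell$ and $g_a=W^\top g_b$, and abbreviate $h=h_a$, $g=g_b$. The symbol $\mathbb E$ averages over the data, and $g$, $h$, $gh^\top$ are assumed square integrable. For $c\in\{a,b\}$ define

$$H_c=\mathbb E[h_ch_c^\top],\qquad G_c=\mathbb E[g_cg_c^\top],\qquad Z_a=W^\top W,\qquad Z_b=WW^\top .$$

Thus $H_b=WH_aW^\top$ and $G_a=W^\top G_bW$. The mean negative gradient is $C=\mathbb E[gh^\top]$. The CRH is the statement

$$H_a\propto G_a\propto Z_a\quad\text{(three backward relations)},\qquad H_b\propto G_b\propto Z_b\quad\text{(three forward relations)}.$$

**Metric for alignment.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For nonzero positive semidefinite $A,B$, let $\hat A=A/\operatorname{Tr}A$ and

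$$\alpha(A,B)=\|\hat A^{1/2}\hat B^{1/2}\|_*\in[0,1],\qquad \angle(A,B)=\arccos\alpha(A,B).$$

We have $\alpha=1$ exactly when $A\propto B$, and $\angle$ obeys the triangle inequality. Unlike the entrywise Pearson correlation used in [1], $\alpha$ is invariant under rotations of the neurons.

## 4 Noise-Regularization Balance at Every Rank

**Notation.** One step of online SGD sends $W$ to

$$W'=\rho W+\eta\,gh^\top,\qquad \rho=1-\eta\gamma\in(0,1).$$

We use the weight-decay time, the noise ratio and the stable rank:

$$\tau=\frac{\rho^2}{1-\rho^2},\qquad \nu=\frac{\mathbb E\|gh^\top\|_F^2}{\|C\|_F^2},\qquad \operatorname{sr}(A)=\frac{\|A\|_F^2}{\|A\|^2}.$$

The number $\nu-1$ is the layer's simple gradient noise scale [10]. A local minimum of the regularized loss satisfies $C=\gamma W$.

**Assumption 1 (Constant norms).** (A1) $\|h\|$ is a positive constant. (A2) $\|g\|$ is a positive constant.

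**Assumption 2 (Stationary moments).**

$$\mathbb E[W'W'^\top]=Z_b,\qquad \mathbb E[W'^\top W']=Z_a,\qquad \mathbb E[W'H_aW'^\top]=H_b,\qquad \mathbb E[W'^\top G_bW']=G_a .$$

Assumption 2 says that these four matrices have zero expected increment while $H_a$ and $G_b$ stay fixed. The derivation in [1] also uses stationarity of all four, and also neglects the motion of $H_a$ and $G_b$. There is one difference. That derivation evaluates the increments of $H_b$ and $G_a$ on the sample that produced the update. Assumption 2 averages over all the data, as the definitions of $H_b$ and $G_a$ do.

**The rank-one obstruction.** Two features of the earlier argument each limit it to rank one.

**Proposition 1.** *Suppose $\mathbb E[W'W'^\top]=Z_b$. Then $\operatorname{rank}W\le1$ in each of the following cases:*

1. *$C=\gamma W$. In this case $W'=W$ almost surely.*
2. *(A1) holds, and so does the same-sample equation $\mathbb E[W'hh^\top W'^\top]=H_b$.*

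**The mechanism at higher rank.** Suppose for the moment that $W$ is invertible, and let $M=WH_aW^{-1}$. The function $X\mapsto\|XH_a-MX\|_F^2$ is nonnegative and vanishes at $W$. It is also linear in $XX^\top$, $X^\top X$ and $XH_aX^\top$, so stationarity keeps its expectation at zero. It must therefore vanish at almost every update $W'$. This turns equations about averages into an equation for each sample: every activation is an eigenvector of $H_a$.

Call the layer *connected* unless the data can be divided, up to a null set, into two parts of positive probability whose activations are mutually orthogonal and whose gradients are mutually orthogonal.

**Theorem 1 (CRH at every rank).** *Suppose Assumption 2 holds and $g,h\neq0$ almost surely.*

1. *(Whitening.) The row and column spaces of $W$ have orthogonal decompositions $\bigoplus_kV_k$ and $\bigoplus_kU_k$ with $WV_k=U_k$. Almost every sample has $h\in V_k$ and $g\in U_k$ for a single $k$. There are $\lambda_k,\mu_k>0$ such that, on block $k$,*
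$$H_a=\lambda_kI,\qquad G_b=\mu_kI,\qquad H_b=\lambda_kZ_b,\qquad G_a=\mu_kZ_a .$$
*A connected layer has only one block.*

2. *(Approximate CRH.) Suppose also that (A1) or (A2) holds. Consider a block of dimension $r$, and define $\omega$ by $\sinh\omega=\sqrt{\tau/r}$. On this block, $W$ has condition number at most $e^{2\omega}$, and all six alignments satisfy*
$$\alpha\ \ge\ \sqrt{\frac{r}{r+\tau}} .$$

3. *(Exact CRH.) Suppose that (A1) or (A2) holds, and that $\mathbb E[W'-W]$ is a scalar multiple of $W$. Then all six relations hold exactly on every block.*

**Remark.** Under the hypotheses of [1, Theorem 1] at a local minimum, Proposition 1 gives $W'=W$ and rank one. Assumption 2 then holds, there is one block, and part 3 applies with the scalar equal to zero. Part 3 asks only that $W$ be critical on its sphere $\|W\|_F=\text{const}$. The mean update can then cancel the growth caused by noise, and every rank is possible (Example 1).

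The two relations $H_b\propto Z_b$ and $G_a\propto Z_a$ in part 1 are phase 9 of [1]. They are also the two that [1] predicts to be strongest at small weight decay, where the weakness of the others is attributed to finite training time. Theorem 1 produces this pattern at exact stationarity, with the other four relations controlled by $r\eta\gamma$.

## 5 Alignment Without Stationary Moments

Assumption 2 is an idealization. We now drop it, first at local minima and then along SGD runs.

**Local minima.** Let $\kappa_c\le1$ be the largest uncentered correlation between a linear function of $g_c$ and a linear function of $h_c$. With pseudoinverses understood,

$$\kappa_c=\big\|G_c^{-1/2}\,\mathbb E[g_ch_c^\top]\,H_c^{-1/2}\big\| .$$

Define the *balance ratio* and the relative distance from criticality by

$$\beta_c=\frac{\gamma\|W\|_F^2}{\kappa_c\sqrt{\mathbb E\|g_c\|^2\;\mathbb E\|h_c\|^2}},\qquad \delta=\frac{\|C-\gamma W\|_F}{\gamma\|W\|_F}.$$

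**Theorem 2 (Scalar criterion).** *Let $c\in\{a,b\}$.*

1. *If $\delta<2/3$, all three alignments among $H_c,G_c,Z_c$ are at least $(1-\tfrac32\delta)\beta_c$.*
2. *If $\delta=0$, then $H_c\propto G_c\propto Z_c$ if and only if $\beta_c=1$.*
3. *If $\delta=0$ and (A1) or (A2) holds, all six alignments are at least $\sqrt{\operatorname{sr}(W)/\nu}$.*

Part 3 shows that, with one constant norm, the noise at a local minimum has a floor, $\nu\ge\operatorname{sr}(W)$. Every layer near this floor nearly satisfies the CRH. The hypotheses of [1] give $\nu=\operatorname{sr}(W)=1$.

**SGD runs.** Run SGD from any fixed initialization, with an independent sample at each step. The other parameters may follow any rule that depends on the samples drawn so far. Assume that $g_th_t^\top$ has a second moment bounded in $t$.

For a quantity $X_t$, let $\overline X$ be the limit of $n^{-1}\sum_{t<n}\mathbb EX_t$, where the expectation now includes the randomness of the run. The limit is taken along any sequence $n\to\infty$ on which the averages involved have finite limits. For a fixed $A\succeq0$ put

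$$Z[A]=\overline{WAW^\top},\qquad N[A]=\overline{(h^\top Ah)\,gg^\top},\qquad \nu[A]=\frac{\operatorname{Tr}N[A]}{\overline{\operatorname{Tr}(CAC^\top)}},$$

allowing $\nu[A]=\infty$. In particular, $\nu[I]$ is the long-run noise ratio.

**Theorem 3 (Time-averaged alignment).**

1. *If $N[A]\ne0$, then*
$$\alpha\big(Z[A],N[A]\big)\ \ge\ \frac1{1+2\tau/\nu[A]} .$$
*The same holds with $(W,C,g,h)$ replaced by $(W^\top,C^\top,h,g)$.*

2. *Suppose $N[I]\ne0$. If (A1) holds with one constant throughout the run, then $\alpha(\overline{Z_b},\overline{G_b})\ge(1+2\tau/\nu[I])^{-1}$. If (A2) does, the same bound holds for $\alpha(\overline{Z_a},\overline{H_a})$.*

3. *Suppose that, throughout the run, $H_a$ and $G_b$ stay within a factor $e^{\pm\zeta}$ of fixed matrices $H$ and $G$ in the semidefinite order. Suppose also that $\|h\|^2$, $h^\top Hh$, $\|g\|^2$ and $g^\top Gg$ stay within a factor $e^{\pm\zeta}$ of positive constants. Then all six relations hold for the time averages, up to an angle*
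$$\tfrac32\zeta+4e^{2\zeta}\sqrt{\tau/d},\qquad d=\max\{\operatorname{sr}(H),\operatorname{sr}(G)\}.$$

Part 2 applies to any layer whose input is normalized to a fixed length, while the whole network is being trained. In part 3, it is enough that one of the two sides has high effective dimension.

## 6 CRH Breaking and a Stable Master Theorem

Parts 3 and 4 of the Master Theorem [1, Theorem 2] concern a layer with two exact relations on one side and one on the other. They conclude that, in a subspace, all six matrices are multiples of projections.

Measured relations are never exact. A direct perturbation of that argument multiplies errors by $W$ and its pseudoinverse, which is uninformative for an ill-conditioned layer. We avoid this loss by first showing that almost all of the weight lies in one band of singular values.

**Theorem 4 (Stable Master Theorem).** *There is an absolute constant $K$ with the following property. Suppose the six matrices are nonzero, and that two relations on one side and one on the other hold up to an angle $\epsilon\le1/K$. Then there is $\sigma>0$ such that, for $c\in\{a,b\}$,*

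$$\angle(Z_c,\Pi_c)\le K\epsilon,\qquad \angle(\Pi_cH_c\Pi_c,\Pi_c)\le K\epsilon,\qquad \angle(\Pi_cG_c\Pi_c,\Pi_c)\le K\epsilon .$$

*Here $\Pi_a$ and $\Pi_b$ project onto the right and left singular vectors of $W$ with singular values in $[\sigma/2,2\sigma]$.*

The constant does not depend on the width, rank or condition number. The linear rate is optimal, as $W=\operatorname{diag}(1,1+\epsilon)$ with $H_a=G_b=I$ shows.

## 7 Examples

**Example 1 (Theorems 1 and 3 are sharp).** Let $h$ be uniform on $\{\pm1\}^r$. Let $y_i=\xi_ih_i$, where the signs $\xi_i$ are independent of each other and of $h$, with means $m_i\in[-1,1]$. Take $\ell=-y^\top Wh$. Then $g=y$, both norms are constant, and for every $W$ we have $H_a=G_b=I$ and $C=\operatorname{diag}(m_i)$.

For $W=\operatorname{diag}(s_i)$ with $s_i>0$, Assumption 2 reduces to

$$(1-\rho^2)s_i^2=2\rho\eta\,m_is_i+\eta^2r .$$

Put $s_0=\eta\sqrt{r/(1-\rho^2)}$. As $m_i$ ranges over $[-1,1]$, the ratio $s_i/s_0$ ranges over $[e^{-\omega},e^{\omega}]$. This has three consequences.

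- Equal $m_i$ satisfy the hypotheses of Theorem 1(3) at every rank.
- The condition-number bound is attained for every $r\ge2$. The alignment bound is attained when a fraction $1/(1+e^{2\omega})$ of the $m_i$ equal $1$ and the rest equal $-1$.
- Unequal $m_i$ rule out $Z_b+c_1G_b=c_2H_b$ with $c_1>0$. So the constant $c_1$ in the first half of [1, Theorem 1] must be allowed to vanish.

Now run SGD with $m_1=1$ and all other $m_i=0$. The gradients are independent and identically distributed, and $\nu=\nu[I]=r^2$. Summing the geometric series gives

$$\overline{Z_b}=\frac{\eta^2}{1-\rho^2}\Big(rI+\frac{2\rho}{1-\rho}\,e_1e_1^\top\Big).$$

Since $2\rho/(1-\rho)\ge4\tau$, we obtain

$$\alpha(\overline{Z_b},\overline{G_b})\le(1+4\tau/\nu)^{-1/2}+\nu^{-1/4}.$$

Letting $\nu\to\infty$ with $\tau/\nu$ small shows that the constant 2 in Theorem 3 cannot be lowered. When $1\ll\nu\ll\tau$, the alignment tends to zero, so the threshold $\nu\asymp\tau$ is optimal.

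**Example 2 (Blocks are necessary).** With the same loss, let $h=y=e_i$ with probability $\pi_i>0$. Take $W=\operatorname{diag}(s_i)$ with $(1-\rho^2)s_i^2=\pi_i(2\rho\eta s_i+\eta^2)$. Every $W'$ is diagonal, and Assumptions 1 and 2 hold. The relation $H_b\propto Z_b$ fails for the whole layer unless the $\pi_i$ are equal.

**Example 3 (Theorem 2 is sharp).** Let $h$ be uniform on $\{\pm1\}^r$, let $\xi$ be an independent uniform sign, and let $y=((1+\gamma)h,\sigma\xi)\in\mathbb R^{r+1}$. Take $\ell=\frac12\|y-Wh\|^2$. The unique minimizer of $\mathbb E\ell+\frac\gamma2\|W\|_F^2$ is $W=\binom{I}{0}$. There $g=(\gamma h,\sigma\xi)$, and

$$\nu=r+\sigma^2/\gamma^2,\qquad \alpha(G_b,Z_b)=\alpha(G_b,H_b)=\beta_b=\sqrt{r/\nu}.$$

So the bound at $\delta=0$ is attained for every rank $r$ and every $\nu\ge r$.

For $\sigma>0$, all three backward relations and $H_b\propto Z_b$ hold, while the other two fail. The projections in Theorem 4 therefore cannot be removed, even at a global minimum. This is a counterexample to the last clause of [1, Theorem 2(3)].

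## 8 Insights

### 8.1 Other layers and optimizers

The extension beyond fully connected layers is left open in [1]. The mechanism of Section 4 does not depend on the form of the update.

**Corollary 1.** *Let $W'$ be any square-integrable random matrix satisfying Assumption 2, and let $H_b,G_a\ne0$. Suppose no nonzero proper subspace $V$ of the row space of $W$ has $W'V\subseteq WV$ almost surely. Then $H_b\propto Z_b$ and $G_a\propto Z_a$.*

The update may come from a minibatch, momentum or Adam. The matrix $W$ may be a convolution kernel acting on patches or an attention projection acting on tokens, with the moments averaged over positions. The second conclusion is the equivariant neural feature ansatz of [1].

### 8.2 Neural collapse from stationarity

**Corollary 2.** *Under the hypotheses of Theorem 1(1), suppose $h$ has nonnegative entries, as it does after a ReLU. Then $h$ lies almost surely on one of $\operatorname{rank}W$ mutually orthogonal rays. Under (A1), it takes exactly $\operatorname{rank}W$ values, which are orthogonal and of equal length.*

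This is the geometry of neural collapse [17] in its orthogonal form. The derivation in [1, Theorem 3] assumes the CRH, interpolation and an isotropic output gradient in the last layer. Corollary 2 applies to any layer and does not use labels. Accordingly, it does not assert that the clusters are the classes.

## 9 Conclusion

Noise-regularization balance leads to alignment at every rank. Stationarity by itself whitens each block of a layer. With one constant norm, the full CRH follows on each block when the mean update is radial, and it holds approximately in blocks of rank $r\gg\tau$. Without stationary moments, a local minimum is aligned when its noise is close to the floor, and time averages of SGD are aligned, in the sense of Theorem 3, when $\nu\gg\tau$.

The results have limits. Assumption 2 holds $H_a$ and $G_b$ fixed during a step, and Theorem 3 concerns averages and not single iterates. The bounds involving $\tau$ are weak when $\eta\gamma$ is very small, which Example 1 shows to be unavoidable. Our estimates are for the fidelity and not for the Pearson correlation. We have not treated the stability of the power laws in [1, Theorem 2(2)].

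## References

[1] L. Ziyin, I. Chuang, T. Galanti, T. Poggio. Formation of representations in neural networks. ICLR 2025. arXiv:2410.03006.

[2] E. Boix-Adserà, N. Mallinar, J. B. Simon, M. Belkin. The Features at Convergence Theorem: a first-principles alternative to the Neural Feature Ansatz for how networks learn representations. arXiv:2507.05644.

[3] D. Koplow, T. Poggio, L. Ziyin. Ubiquity of emergent Hebbian dynamics in regularized learning. arXiv:2505.18069.

[4] L. Ziyin, Y. Xu, I. Chuang. Neural thermodynamics: entropic forces in deep and universal representation learning. NeurIPS 2025. arXiv:2505.12387.

[5] K. Nyström. A commutator framework for selective spectral alignment in deep neural networks. arXiv:2608.22910.

[6] J. Li. Layer dynamics in the steady state of SGD. arXiv:2612.42779.

[7] T. Galanti, Z. Siegel, A. Gupte, T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794.

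[8] S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR 2019.

[9] A. Kosson, B. Messmer, M. Jaggi. Rotational equilibrium: how weight decay balances learning across neural networks. ICML 2024.

[10] S. McCandlish, J. Kaplan, D. Amodei, et al. An empirical model of large-batch training. arXiv:1812.06162.

[11] X. Wang, L. Aitchison. How to set AdamW's weight decay as you scale model and dataset size. arXiv:2405.13698.

[12] A. Frigerio. Stationary states of quantum dynamical semigroups. Commun. Math. Phys. 63, 1978.

[13] G. Lindblad. A general no-cloning theorem. Lett. Math. Phys. 47, 1999.

[14] A. Uhlmann. The "transition probability" in the state space of a \*-algebra. Rep. Math. Phys. 9, 1976.

[15] P. M. Alberti. A note on the transition probability over C\*-algebras. Lett. Math. Phys. 7, 1983.

[16] S. Harvey, B. Larsen, A. Williams. Duality of Bures and shape distances with implications for comparing neural representations. arXiv:2311.11436.

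[17] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS 117, 2020.

## A Theory and Proofs

### A.1 Properties of the alignment

We use three standard facts about nonzero $A,B\succeq0$.

**(F1)** (Uhlmann [14].) Fix a square $X$ with $XX^\top=\hat A$. Then $\alpha(A,B)$ is the maximum of $\operatorname{Tr}(X^\top Y)$ over square $Y$ with $YY^\top=\hat B$. So $\angle$ is the smallest angle between factors, which gives the triangle inequality.

**(F2)** (Alberti [15].) $\alpha(A,B)^2=\inf_{T\succ0}\operatorname{Tr}(\hat AT)\operatorname{Tr}(\hat BT^{-1})$.

**(F3)** Suppose $A$ and $B$ have the same range. On that range put $T=B^{-1/2}(B^{1/2}AB^{1/2})^{1/2}B^{-1/2}\succ0$. Direct substitution gives $A=TBT$ and

$$\alpha(A,B)=\frac{\operatorname{Tr}(\hat BT)}{\sqrt{\operatorname{Tr}(\hat BT^2)}} .$$

The next lemma is a Kantorovich-type inequality.

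**Lemma 1.** *If $e^{-2\omega}B\preceq A\preceq e^{2\omega}B$, then $\alpha(A,B)\ge1/\cosh\omega$ and $\angle(A,B)\le\omega$.*

*Proof.* The square root is operator monotone, so the matrix in (F3) satisfies $e^{-\omega}I\preceq T\preceq e^\omega I$. Hence $T^2+I\preceq2\cosh(\omega)T$, and

$$2\sqrt{\operatorname{Tr}(\hat BT^2)}\le\operatorname{Tr}(\hat BT^2)+1\le2\cosh(\omega)\operatorname{Tr}(\hat BT).$$

For the second claim, $\arccos(1/\cosh\omega)$ vanishes at $0$ and has derivative $1/\cosh\omega\le1$. ∎

### A.2 Proof of Proposition 1

In case 1, $\mathbb EW'=W$. Hence $\mathbb E\|W'-W\|_F^2=\mathbb E\|W'\|_F^2-\|W\|_F^2=0$, and so $\gamma W=gh^\top$ almost surely.

In case 2, let $p=\|h\|^2$ and $Q=\rho\eta(CW^\top+WC^\top)+\eta^2pG_b$. The two stationarity equations expand to

$$(1-\rho^2)Z_b=Q,\qquad(1-\rho^2)H_b=pQ .$$

Therefore $W(H_a-pI)W^\top=0$, so $v^\top H_av=p$ for every unit vector $v$ in the row space. Summing over an orthonormal basis of that space gives $p\operatorname{rank}W\le\operatorname{Tr}H_a=p$. ∎

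### A.3 Proof of Theorem 1

Let $P_a$ and $P_b$ project onto the row and column spaces of $W$, and let $W^+$ be the pseudoinverse.

**Lemma 2.** *Let $W'$ be any square-integrable random matrix satisfying the first three equations of Assumption 2. Put $\tilde H=P_aH_aP_a$ and $M=W\tilde HW^+$. Then, almost surely,*

$$W'=P_bW'P_a\qquad\text{and}\qquad W'\tilde H=MW' .$$

*Proof.* If $Wv=0$, then $\mathbb E\|W'v\|^2=v^\top Z_av=0$. The same argument applies on the left, which proves the first claim. We may therefore replace $H_a$ by $\tilde H$ in the third equation. Now expand

$$\psi(X):=\|X\tilde H-MX\|_F^2=\operatorname{Tr}(\tilde H^2X^\top X)-2\operatorname{Tr}(M^\top X\tilde HX^\top)+\operatorname{Tr}(M^\top MXX^\top).$$

The three equations give $\mathbb E\psi(W')=\psi(W)$. Since $MW=W\tilde H$, we have $\psi(W)=0$. As $\psi\ge0$, it follows that $\psi(W')=0$ almost surely. ∎

By transposition, the lemma also applies to $(W^\top,W'^\top,G_b)$.

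**Part 1.** Lemma 2 gives $gh^\top=P_b\,gh^\top P_a$. Since $g,h\ne0$, the vector $h$ lies in the row space and $g$ lies in the column space.

Conversely, if $H_av=0$, then $W'v=\rho Wv$ almost surely. Stationarity of $Z_a$ and $\rho<1$ then force $Wv=0$. So the range of $H_a$ is the row space, and likewise the range of $G_b$ is the column space. Restrict to these spaces, so that $W$, $H_a$ and $G_b$ are invertible.

Subtracting $\rho WH_a=\rho MW$ from $W'H_a=MW'$ gives

$$g\,(H_ah)^\top=(Mg)\,h^\top .$$

Both sides are nonzero and of rank one. Hence there is a number $\lambda>0$, depending on the sample, with

$$H_ah=\lambda h,\qquad Mg=\lambda g. \tag{1}$$

Put $M'=W^\top G_bW^{-\top}$. The transposed lemma likewise gives a sample-dependent $\mu>0$ with

$$G_bg=\mu g,\qquad M'h=\mu h. \tag{2}$$

The vectors $g$ span the column space and are eigenvectors of both $M$ and $G_b$. So $M$ and $G_b$ commute. Also, $MG_b=\mathbb E[\lambda gg^\top]$ is symmetric. Thus $G_bM=MG_b=G_bM^\top$, and $M$ is symmetric. In the same way, $M'$ is symmetric and commutes with $H_a$. In particular $M'=W^{-1}G_bW$, so

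$$WH_a=MW,\qquad WM'=G_bW. \tag{3}$$

Let $V_k$ be the joint eigenspaces of $(H_a,M')$, with eigenvalues $(\lambda_k,\mu_k)$. By (3), $W$ maps $V_k$ onto the joint eigenspace $U_k$ of $(M,G_b)$ with the same eigenvalues. Both decompositions are orthogonal, because each comes from a commuting symmetric pair.

By (1) and (2), almost every sample has $(h,g)\in V_k\times U_k$ for one $k$. The four formulas on each block follow. Each block has positive probability because $H_a\succ0$, so a connected layer has one block.

**Part 2.** By the symmetry $(W,g,h)\leftrightarrow(W^\top,h,g)$, we may assume (A1), with $\|h\|^2=p$. Fix a block with dimension $r$ and eigenvalues $\lambda,\mu$. Then $p=\operatorname{Tr}H_a\ge r\lambda$.

Let $s$ be a singular value of the block, with unit left and right singular vectors $u,v$. The equation $\mathbb E\|W'^\top u\|^2=s^2$ reads

$$(1-\rho^2)s^2=2\rho\eta s\,u^\top Cv+\eta^2p\mu. \tag{4}$$

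Cauchy–Schwarz gives $|u^\top Cv|\le\sqrt{\lambda\mu}$. Put $s_0=\eta\sqrt{p\mu/(1-\rho^2)}$ and divide (4) by $(1-\rho^2)ss_0$. This gives

$$\Big|\frac s{s_0}-\frac{s_0}s\Big|\le2\sqrt{\frac{\tau\lambda}{p}}\le2\sqrt{\frac\tau r}=2\sinh\omega .$$

So $s/s_0\in[e^{-\omega},e^\omega]$, which bounds the condition number.

Two relations are exact by part 1. Each of the other four compares a multiple of $Z_c$ with a multiple of the identity on the block. By Lemma 1, its alignment is at least $1/\cosh\omega=\sqrt{r/(r+\tau)}$.

**Part 3.** Again assume (A1). The hypothesis says that $C=mW$ for a scalar $m$. Equation (4) becomes

$$(1-\rho^2-2\rho\eta m)\,s^2=\eta^2p\mu>0 .$$

All singular values of the block are therefore equal, and all six matrices are multiples of the identity on it. ∎

### A.4 Proof of Theorem 2

Fix $c$ and drop it from the notation. Let $J=\mathbb E[g_ch_c^\top]$, which equals $CW^\top$ for $c=b$ and $W^\top C$ for $c=a$. In both cases

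$$\|J-\gamma Z\|_*\le\|C-\gamma W\|_F\|W\|_F=\delta\gamma\|W\|_F^2 .$$

Thus $J\ne0$ when $\delta<1$, and $\beta$ is well defined.

We can write $J=G^{1/2}RH^{1/2}$ with $\|R\|=\kappa$. For symmetric $S_1,S_2$ it follows that

$$\operatorname{Tr}(S_1JS_2)\le\kappa\,\|S_1G^{1/2}\|_F\,\|H^{1/2}S_2\|_F .$$

Combining the two displays gives

$$\beta\Big(\operatorname{Tr}(\hat ZS_2S_1)-\delta\|S_2S_1\|\Big)\le\sqrt{\operatorname{Tr}(\hat GS_1^2)\operatorname{Tr}(\hat HS_2^2)}. \tag{5}$$

**Part 1.** Let $T\succ0$. Taking $S_1=T^{-1/2}$ and $S_2=T^{1/2}$ in (5), and using (F2), gives $\alpha(H,G)\ge(1-\delta)\beta$.

Next scale $T$ so that $\operatorname{Tr}(\hat ZT)=1$, and let $\phi(t)=\max\{0,(3-t)/2\}$. The line $(3-t)/2$ is tangent to the convex function $t^{-1/2}$ at $t=1$. Hence

$$\phi(T)^2\preceq T^{-1},\qquad\|\phi(T)\|\le\tfrac32,\qquad\operatorname{Tr}(\hat Z\phi(T))\ge1 .$$

Taking $S_1=\phi(T)$ and $S_2=I$ in (5) gives

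$$(1-\tfrac32\delta)\beta\le\sqrt{\operatorname{Tr}(\hat ZT)\operatorname{Tr}(\hat GT^{-1})}.$$

By (F2), $\alpha(Z,G)\ge(1-\frac32\delta)\beta$. Exchanging $S_1$ and $S_2$ gives the same bound for $\alpha(Z,H)$.

**Part 2.** If $\beta=1$, part 1 gives the three relations. Conversely, suppose $\hat H=\hat G=\hat Z$. Since $J=\gamma Z$, the definition of $\kappa$ gives $\kappa=\gamma\operatorname{Tr}Z/\sqrt{\operatorname{Tr}G\operatorname{Tr}H}$. This is the equation $\beta=1$.

**Part 3.** On either side, $\mathbb E\|g_c\|^2\,\mathbb E\|h_c\|^2\le\|W\|^2\,\mathbb E\|g\|^2\,\mathbb E\|h\|^2$. Under (A1) or (A2),

$$\mathbb E\|g\|^2\,\mathbb E\|h\|^2=\mathbb E\|gh^\top\|_F^2=\nu\gamma^2\|W\|_F^2 .$$

Since $\kappa\le1$, we get $\beta\ge\sqrt{\operatorname{sr}(W)/\nu}$. Now apply part 1. ∎

### A.5 Proof of Theorem 3

**Part 1.** Since $\rho<1$, Minkowski's inequality shows that $\mathbb E\|W_t\|_F^2$ is bounded. The increments of $W_tAW_t^\top$ telescope, so their long-run average is zero. The conditional mean of $g_th_t^\top$ given the past is $C_t$. Therefore

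$$(1-\rho^2)Z[A]-\eta^2N[A]=\rho\eta\,\overline{CAW^\top+WAC^\top}. \tag{6}$$

The matrices $Z[A]$ and $N[A]$ have the same kernel. Indeed, Jensen's inequality gives $\overline{u^\top CAC^\top u}\le u^\top N[A]u$. By Cauchy–Schwarz, the quadratic form of the right side of (6) at $u$ is then at most $2\rho\eta\sqrt{u^\top N[A]u\cdot u^\top Z[A]u}$ in absolute value. If either factor vanishes, (6) makes the other vanish too.

Normalize by setting

$$N=\frac{N[A]}{\operatorname{Tr}N[A]},\qquad Z=\frac{(1-\rho^2)Z[A]}{\eta^2\operatorname{Tr}N[A]} .$$

For symmetric $S$ we have $|\operatorname{Tr}(SCAW^\top)|\le\|CA^{1/2}\|_F\|SWA^{1/2}\|_F$. So (6) and Cauchy–Schwarz give

$$\operatorname{Tr}\big(S(Z-N)\big)\le2\sqrt{\tau/\nu[A]}\,\sqrt{\operatorname{Tr}(S^2Z)}. \tag{7}$$

On the common range, write $Z=TNT$ as in (F3), and choose $S=I-T^{-2}$. Both traces in (7) then equal

$$Q:=\operatorname{Tr}\big(N(T-T^{-1})^2\big).$$

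Hence $Q\le4\tau/\nu[A]$.

Let $x=\operatorname{Tr}(NT^2)$ and $y=\operatorname{Tr}(NT^{-2})$, so that $x+y=2+Q$. Jensen's inequality gives $\operatorname{Tr}(NT)\ge y^{-1/2}$. By (F3),

$$\alpha(Z,N)\ge\frac1{\sqrt{xy}}\ge\frac2{2+Q}\ge\frac1{1+2\tau/\nu[A]} .$$

The transposed statement has the same proof.

**Part 2.** Take $A=I$. Under (A1), $N[I]$ is a positive multiple of $\overline{G_b}$. Under (A2), use the transposed statement, whose noise ratio is again $\nu[I]$.

**Part 3.** By symmetry, assume $d=\operatorname{sr}(H)$. Let $A\in\{I,H\}$ and $B\succeq0$. At every time, the hypotheses give

$$h^\top Ah\ge e^{-2\zeta}\operatorname{Tr}(AH_a)\ge e^{-3\zeta}\operatorname{Tr}(AH).$$

Also $C=G_b^{1/2}RH_a^{1/2}$ with $\|R\|\le1$, so $CAC^\top\preceq e^\zeta\|AH\|\,G_b$. Since $\operatorname{Tr}(AH)/\|AH\|\ge d$ for both choices of $A$, we obtain

$$\overline{(h^\top Ah)(g^\top Bg)}\ \ge\ e^{-4\zeta}d\ \overline{\operatorname{Tr}(BCAC^\top)} .$$

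So $\nu[I]$, $\nu[H]$ and the transposed ratios for $I$ and $G$ are all at least $e^{-4\zeta}d$. Because $1/\cos\varphi\ge1+\varphi^2/2$, each of the four corresponding angles in part 1 is at most $\varphi_0=2e^{2\zeta}\sqrt{\tau/d}$.

By Lemma 1, $N[I]$ and $N[H]$ are within an angle $\zeta/2$ of $\overline{G_b}$, and $Z[H]$ is within $\zeta/2$ of $\overline{H_b}$. Hence

$$\angle(\overline{Z_b},\overline{G_b})\le\varphi_0+\zeta/2,\qquad\angle(\overline{H_b},\overline{G_b})\le\varphi_0+\zeta .$$

The third forward angle is at most the sum, $2\varphi_0+\frac32\zeta$. The backward angles follow in the same way from the transposed statement. ∎

### A.6 Proof of Theorem 4

All implied constants below are absolute, and $\epsilon$ is below a small absolute constant. The substitution $(W,H_a,G_b)\mapsto(W^\top,G_b,H_a)$ exchanges the two sides. So we may assume that two backward relations hold, and then all three hold up to an angle $2\epsilon$.

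Pad with zeros, rotate each side and rescale, so that $W=S=\operatorname{diag}(s_i)$ is square, $s_i\ge0$, and the vector $s=(s_i)$ has unit length.

**Step 1: an approximate eigenvector.** For nonzero $A\succeq0$, let $q(A)$ be the unit vector with entries $(\hat A_{ii})^{1/2}$. Applying Cauchy–Schwarz row by row in (F1) gives $\langle q(A),q(B)\rangle\ge\alpha(A,B)$.

Put $u=q(H_a)$ and $v=q(G_b)$. Then $q(Z_a)=q(Z_b)=s$, while $q(H_b)$ is parallel to $Su$ and $q(G_a)$ is parallel to $Sv$. Write $x\sim y$ when the angle between two vectors is $O(\epsilon)$. The backward relations give $u\sim s\sim Sv$.

We claim that some $w\in\{u,v\}$ satisfies $s\sim w\sim Sw$.

- If the forward relation is between $H_b$ and $Z_b$, then $Su\sim s$. Take $w=u$.
- If it is between $G_b$ and $Z_b$, then $v\sim s$. Take $w=v$.
- If it is between $H_b$ and $G_b$, then $Su\sim v$. Put $t=\langle u,Sv\rangle>0$. The vector $Su-tv$ is the component of $Su$ orthogonal to $v$, so it has norm $O(t\epsilon)$. Likewise $\|Sv-tu\|=O(t\epsilon)$. Since
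$$(S+tI)(u-v)=(Su-tv)-(Sv-tu)$$
and $S\succeq0$, we get $\|u-v\|=O(\epsilon)$. Take $w=u$.

**Step 2: one band carries the weight.** Put $\sigma=\langle w,Sw\rangle>0$. By Step 1, $\|(S/\sigma-I)w\|=O(\epsilon)$ and $\|s-w\|=O(\epsilon)$. With $f_i=\min\{1,|s_i/\sigma-1|\}$, we obtain

$$\Big(\sum_if_i^2s_i^2\Big)^{1/2}\le\|(S/\sigma-I)w\|+\|s-w\|=O(\epsilon).$$

Let $\Pi$ project onto the coordinates with $s_i\in[\sigma/2,2\sigma]$. Inside this band, $|s_i-\sigma|=\sigma f_i\le2s_if_i$. Outside it, $f_i\ge1/2$, so $s_i\le2s_if_i$. Therefore

$$\|S-\sigma\Pi\|_F=O(\epsilon). \tag{8}$$

As $\|S\|_F=1$, (F1) gives $\angle(Z_c,\Pi)=O(\epsilon)$.

**Step 3: the remaining matrices.** By (F1), there are factors $XX^\top=\hat H_a$ and $YY^\top=\hat G_a$ with $\|X-S\|_F$ and $\|Y-S\|_F$ of order $\epsilon$. Let $D=\Pi S/\sigma$, so that $\|D\|,\|D^+\|\le2$. The matrices

$$\Pi X,\qquad DX,\qquad\Pi Y,\qquad D^+Y$$

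are factors of positive multiples of $\Pi H_a\Pi$, $\Pi H_b\Pi$, $\Pi G_a\Pi$ and $\Pi G_b\Pi$, respectively.

Each is within $O(\epsilon)$ of $\sigma\Pi$ in Frobenius norm. For $\Pi X$ and $\Pi Y$ this is immediate from (8). For the other two, use

$$DX-\sigma\Pi=D(X-\sigma\Pi)+\Pi(S-\sigma\Pi),\qquad D^+Y-\sigma\Pi=D^+(Y-S).$$

Since $\|\sigma\Pi\|_F=1+O(\epsilon)$, (F1) completes the proof. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** Let $V$ be an eigenspace of $\tilde H$ within the row space. The eigenspace of $M$ for the same eigenvalue, within the column space, is $WV$. Lemma 2 therefore gives $W'V\subseteq WV$ almost surely. So $V$ is the whole row space, and $H_b\propto Z_b$.

By transposition, an eigenspace $U$ of $P_bG_bP_b$ within the column space satisfies $W'^\top U\subseteq W^\top U$. Let $V$ now be the orthogonal complement of $W^\top U$ in the row space. Then $WV$ is the orthogonal complement of $U$ in the column space, and $W'V\subseteq WV$. Hence $V=0$, so $U$ is the whole column space and $G_a\propto Z_a$. ∎

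**Corollary 2.** The matrix $H_a$ has nonnegative entries. Discard the coordinates on which $h$ vanishes almost surely, and split the rest into the irreducible diagonal blocks of $H_a$.

If $i$ and $j$ lie in different blocks, then $\mathbb E[h_ih_j]=0$. So almost every $h$ is supported in one block. By (1), it is a nonnegative eigenvector of that block. By the Perron–Frobenius theorem, it is a multiple of the block's Perron vector.

The Perron vectors have disjoint supports, and each of their rays has positive probability. Their number is therefore $\operatorname{rank}H_a=\operatorname{rank}W$. Under (A1), each ray contains exactly one value of $h$. ∎
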